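\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\newcommand{\ld}{\mathrm{ld}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{Limits of Efficient Network Design for SIS Epidemic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far two network design guarantees of Yi, Shan, Wang,
Par\'e, and Johansson (2022) can be improved. Their first algorithm deletes
edges, with weights in $[0,1]$, so that a fixed curing order of $k$ nodes has
small width. It exceeds the optimal cost by at most $k$. We reduce this
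additive error to $O(k/\sqrt{\log k})$ in polynomial time. Under the
Exponential Time Hypothesis, we prove that error $o(k/\sqrt{\log k})$ is
impossible in polynomial time.

Their second algorithm spends a budget on weight reductions to minimize the
maximum cut, with approximation ratio $1.14$. Assuming the Unique Games
Conjecture and $\mathrm{P}\ne\mathrm{NP}$, we prove that no constant ratio
below $1/\alpha_{\mathrm{GW}}\approx1.138$ is achievable in polynomial time,
even though the algorithm never has to evaluate its design. Under the same
assumptions, no polynomial-time algorithm guarantees a constant fraction above
one half of the best possible decrease in the maximum cut. Reducing all
relevant contacts in the same proportion already achieves one half.
\end{abstract}

\section{Introduction}

When medical resources are scarce, the control of an epidemic also depends on
restricting contacts. In the networked susceptible-infected-susceptible (SIS)
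model, new infections occur at a rate equal to the weight of the cut around the
infected set. The curing policy of \citet{DOT14} therefore follows an order of
the nodes along which this cut stays small. If the cut exceeds the available
curing rate, a planner can weaken or remove edges, at a cost.

\citet{YSWPJ22} formulated two problems of this kind. In the first, the curing
order is fixed, and edges are deleted until every cut along the order is below a
threshold. For $k$ infected nodes, they round a linear program with additive
error $k$, and they show that its integrality gap is linear in $k$. In the
second, the curing order is adversarial, so the planner minimizes the largest cut
of any subset of the infected nodes. For this problem they obtain a
$1.14$-approximation from the relaxation of \citet{GW95}. In this paper we ask
whether any efficient algorithm can do better.

For a fixed order, edge deletion is a special case of unsplittable flow cover on
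a path, with costs equal to sizes. The general problem has a $4$-approximation
\citep{BBFNS01} and, for quasi-polynomially bounded data, a quasi-polynomial
approximation scheme \citep{HMW18}. The complementary packing problem has a
polynomial-time approximation scheme \citep{GMW22}, and it is W[1]-hard in the
number of selected tasks \citep{Wie17}. The guarantees of these algorithms are
multiplicative. Both the deleted and the retained weight can be of order $k^2$,
so they do not yield additive error $o(k)$.

For the maximum cut, \citet{KKMO07} and \citet{MOO10} proved that the
Goemans--Williamson ratio $\alpha=\alpha_{\mathrm{GW}}\approx0.8786$ is optimal
under the Unique Games Conjecture. Hence it is hard to estimate the quality of a
design, or to decide whether a network needs any intervention. It does not
follow that a good way to spend a given budget is hard to \emph{find}. With
budget zero, for example, evaluation is hard and design is trivial. A recent
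preprint treats the same distinction for minmax regret problems
\citep{Regret26}. We know of no earlier lower bound for finding the designs
considered here.

\subsection{Contributions}

For the fixed order, we give an algorithm with additive error
$O(k/\sqrt{\log k})$ (Theorem~\ref{thm:upper}). We prove that this order is
optimal among polynomial-time algorithms under the Exponential Time Hypothesis
(Theorem~\ref{thm:lower}). The lower bound encodes a formula with $m$ clauses in
an ordered graph with only $O(\sqrt m)$ nodes, and hence only $O(\sqrt m)$ cut
constraints, while keeping a constant gap in cost.

For the adversarial order, suppose that the budget is a fixed rational fraction
$\beta$ of the total weight. Assume the Unique Games Conjecture and
$\mathrm{P}\ne\mathrm{NP}$. We prove that the best polynomial-time ratio is at
least $1+\beta(1/\alpha-1)$ (Theorem~\ref{thm:gw}). Thus the algorithm of Yi et
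al.\ is optimal when the budget is unrestricted. When all nodes are infected and
$\beta\to0$, the best ratio is $1+\beta+o(\beta)$, and untargeted proportional
reduction attains it (Theorem~\ref{thm:half}). We do not determine the exact
ratio for intermediate $\beta$.

Several of our tools have precedents. Creating slack by discarding a few tasks
is an idea of \citet{GMWZ17}. Our bound on the discarded weight is the
minimal-cover argument of \citet{BBFNS01}. Uncrossing followed by sequential
rounding is used for ring loading by \citet{SSW98}. Grouping variables by a
coloring follows \citet{CFG17}, and \citet{KS18} proved a lower bound with
quadratic exponent for list edge coloring. The long code graph is that of
\citet{KKMO07}. The pruning argument in Lemma~\ref{lem:select} comes from the
study of selective and membership comparable sets \citep{Sel79,Ogi95}.

\subsection{Outline}

Section~\ref{sec:pre} fixes notation and assumptions, and
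Section~\ref{sec:form} defines the two problems. Section~\ref{sec:fixed} treats
the fixed curing order, and Section~\ref{sec:max} treats the maximum restricted
cut. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Concepts and Notations}

Let $G=(V,E,w)$ be a simple undirected graph with rational weights in $[0,1]$.
A \emph{bag} is a subset of $V$. For a bag $Q$, let $c(Q)$ be the weight of the
edges with exactly one end in $Q$.

\begin{definition}
An ordering $v_1,\dots,v_k$ of a bag $A$ defines the \emph{crusade}
$p=(p_0,\dots,p_k)$, where $p_t=\{v_{t+1},\dots,v_k\}$. Its \emph{width} is
$z_G(p)=\max_t c(p_t)$.
\end{definition}

\begin{definition}
The \emph{maximum restricted cut} of $A$ is $\phi_G(A)=\max_{Q\subseteq A}c(Q)$.
We write $\mc(G)=\phi_G(V)$.
\end{definition}

Given a crusade, place $v_i$ at position $i$ and all nodes outside $A$ at
position $0$. Edges with no end in $A$ play no role and are ignored. An edge $e$
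with ends at positions $i<j$ \emph{covers} the \emph{points} $i,\dots,j-1$ and
has \emph{length} $\ell(e)=j-i$. The \emph{load} $\ld_K(t)$ of an edge set $K$ is
the weight of its edges that cover $t$. Thus $c(p_t)=\ld_E(t)$. For a vector $y$
of edge weights we define $\ld_y(t)$ in the same way, and $|y|$ denotes the sum
of its entries.

\subsection{Complexity Assumptions}

All algorithms are deterministic. By the sparsification lemma \citep{IPZ01}, the
Exponential Time Hypothesis (ETH) implies that, for some $\delta_0>0$, 3-SAT with
$m$ clauses cannot be solved in time $O(2^{\delta_0m})$. This remains true when
each clause has at most three literals, on distinct variables, and each variable
occurs in at most three clauses. To see this, replace the occurrences of a
variable by copies linked in a cycle of implications.

A \emph{unique game} with label set $\Sigma$ is a distribution on constraints
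$(u,v,\pi)$. Here $u$ is a left variable, $v$ is a right variable, and $\pi$ is a
permutation of $\Sigma$. A labeling $\lambda$ satisfies the constraint if
$\lambda(v)=\pi(\lambda(u))$. The \emph{value} of the game is the largest
probability with which a labeling satisfies a random constraint. A game is
\emph{linear} if $\Sigma=\Z_q$ and every $\pi$ is a translation. We use the
Unique Games Conjecture (UGC) of \citet{Kho02} in the following form.

\begin{lemma}[\citealp{KKMO07}]\label{lem:ugc}
Assume UGC. For every $\xi>0$ there are $q\ge1/\xi$ and a polynomial-time map
from Boolean formulas to linear games over $\Z_q$. Satisfiable formulas map to
games of value at least $1-\xi$, and unsatisfiable formulas map to games of value
at most $\xi$.
\end{lemma}

The cited result concerns systems of equations $x_i-x_j=a \pmod q$. Passing to
the bipartite double cover does not decrease the value, and multiplies it by at
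most four. The bound $q\ge1/\xi$ is automatic, since a random labeling satisfies
a $1/q$ fraction of the constraints. A proof of UGC has been announced
\citep{OAI26}. We keep it as an explicit hypothesis.

\section{Problem Formulations}\label{sec:form}

The first problem is Problem~4 of \citet{YSWPJ22}.

\begin{problem}\label{prob:fixed}
The input is a graph $G$, a crusade $p$ of a bag $A$ with $|A|=k$, and a
threshold $b\ge0$. Delete edges of minimum total weight so that the remaining
graph $G'$ satisfies $z_{G'}(p)\le b$.
\end{problem}

Equivalently, we keep a heaviest edge set whose load is at most $b$ everywhere.
An algorithm has \emph{additive error} $a$ if it always returns a feasible
solution of cost at most $\OPT+a$. Theorem~6 of \citet{YSWPJ22} gives additive
error $k$.

The second problem is the minimax program approximated in their Theorem~8.

\begin{problem}\label{prob:max}
The input is a graph $G$, a bag $A$, and a budget $B\ge0$. Choose reductions
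$0\le\Delta_e\le w_e$ with $|\Delta|\le B$ so as to minimize $\phi_{G'}(A)$,
where $G'$ has weights $w-\Delta$.
\end{problem}

An algorithm for Problem~\ref{prob:max} outputs only $\Delta$. Its \emph{ratio}
compares $\phi_{G'}(A)$ with the optimum. Its \emph{decrease} is
$\phi_G(A)-\phi_{G'}(A)$. The constant $1.14$ of Yi et al.\ is $1/\alpha$ rounded
up, where
\[
\alpha=\min_{-1<\rho<0}\frac{\arccos(\rho)/\pi}{(1-\rho)/2}.
\]

\section{Network Design for a Fixed Curing Order}\label{sec:fixed}

In this section we prove matching bounds on the additive error for
Problem~\ref{prob:fixed}.

\subsection{An Algorithm with Sublinear Error}

\begin{theorem}\label{thm:upper}
For every integer $L\ge1$, Problem~\ref{prob:fixed} can be solved with additive
error $4k/L+4$ in time $2^{O(L^2)}$ times a polynomial in the input size. In
particular, additive error $O(k/\sqrt{\log k})$ is achievable in polynomial time.
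\end{theorem}

To prove this theorem, we first show that one unit of spare capacity permits
rounding without loss.

\begin{lemma}\label{lem:round}
Let $F$ be an edge set and let $0\le y_e\le w_e$ for $e\in F$. In polynomial time
one can find $K\subseteq F$ with $w(K)\ge|y|$ and $\ld_K(t)\le\ld_y(t)+1$ for all
$t$.
\end{lemma}

\begin{proof}
Call $e$ fractional if $0<y_e<w_e$. Suppose that $e\ne f$ are fractional and $f$
covers every point that $e$ covers. Move mass from $y_f$ to $y_e$ until one of
them is no longer fractional. This preserves $|y|$ and increases no load. When no
such pair remains, the fractional edges can be listed as $f_1,f_2,\dots$ with
both ends increasing. The fractional edges covering any one point are then
consecutive in this list.

Keep every edge with $y_e=w_e$. Scan the list, and let $D_s$ be the weight kept
among $f_1,\dots,f_s$ minus $y_{f_1}+\dots+y_{f_s}$. Keep $f_s$ exactly when
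$D_{s-1}<y_{f_s}$. By induction, $0\le D_s<1$. Hence $w(K)\ge|y|$. The excess
load at a point is a difference of two values $D_s$, so it is less than $1$.
\end{proof}

Call an edge \emph{short} if both ends are in $A$ and its length is at most $L$.
Call all other edges \emph{long}. Since $G$ is simple, at most $L^2$ short edges
cover any point.

\begin{lemma}\label{lem:slack}
Every feasible kept set $K$ has a subset $K'$ with $w(K\setminus K')\le4k/L+4$
such that $\ld_{K'}(t)\le b-1$ at every point $t$ covered by a long edge of $K'$.
\end{lemma}

\begin{proof}
Let $R$ be an inclusion-minimal set of long edges of $K$ with the following
property: at each point $t$, either $\ld_R(t)\ge1$, or $R$ contains all long
edges of $K$ that cover $t$. Then $K'=K\setminus R$ has the required loads.

Call a point light if its $R$-load is less than $2$. By minimality, every
$e\in R$ covers a point where $R\setminus\{e\}$ has load less than $1$, and this
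point is light. An edge of $R$ covering $t$ therefore covers the nearest light
point at or before $t$, or the nearest one at or after $t$. Thus $\ld_R(t)<4$ for
all $t$. Summing over the $k$ points shows that the edges of $R$ of length
greater than $L$ weigh at most $4k/L$. The remaining edges of $R$ cover the point
$0$, so they weigh at most $4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A \emph{state} is a pair $(t,S)$, where $-1\le t\le k$ and $S$ is a set of short
edges covering $t$ with $w(S)\le b$. There are at most $(k+2)2^{L^2}$ states. For
$t<t'$, draw an arc from $(t,S)$ to $(t',S')$ if
\begin{itemize}
\item $S$ and $S'$ agree on the edges that cover both $t$ and $t'$, and
\item $\ld_{S\cup S'}(u)\le b-1$ for all $t<u<t'$.
\end{itemize}
For this arc, let $F$ consist of the edges that cover only points strictly
between $t$ and $t'$. The \emph{gain} of the arc is $w(S'\setminus S)$ plus the
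value of the following linear program in $(y_e)_{e\in F}$:
\[
\max\bigl\{|y| \;:\; 0\le y_e\le w_e,\quad
\ld_y(u)+\ld_{S\cup S'}(u)\le b-1 \text{ for } t<u<t'\bigr\}.
\]
The algorithm finds a path of maximum gain from $(-1,\varnothing)$ to
$(k,\varnothing)$. It keeps all edges in the states of this path. For each arc of
the path, it also keeps the set obtained by applying Lemma~\ref{lem:round} to an
optimal $y$.

The points of the path that a given edge covers are consecutive, and the edge
belongs to all of their states or to none. Hence the kept weight is at least the
gain of the path. At a point of the path the load is $w(S)\le b$. At any other
point it is at most $(b-1)+1$. Thus the output is feasible.

Now apply Lemma~\ref{lem:slack} to an optimal kept set. For each
$t\in\{-1,\dots,k\}$ covered by no long edge of $K'$, take the state formed by
the edges of $K'$ covering $t$. These states form a path. The other edges of $K'$
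give feasible solutions of its linear programs, so its gain is at least $w(K')$.
This proves the error bound. For the last claim, take
$L=\lceil\sqrt{\log_2(k+1)}\,\rceil$.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Assume ETH. No polynomial-time algorithm for Problem~\ref{prob:fixed} has
additive error $o(k/\sqrt{\log k})$. Moreover, no algorithm that is given $L$ has
additive error $k/L$ in time $2^{o(L^2)}$ times a polynomial in the input size.
Both statements hold even when $A=V$.
\end{theorem}

We start by arranging a formula in a square array, with one equation for each row
and each column.

\begin{lemma}\label{lem:grid}
Let $\psi$ be a 3-SAT formula with $m$ clauses, in the form described in
Section~\ref{sec:pre}. In polynomial time one can compute $d=O(\sqrt m)$ and
integers $\eta_{ij},\eta'_{ij},\tau_i,\tau'_j$ such that $\psi$ is satisfiable if
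and only if some $x\in\{0,1\}^{d\times d}$ satisfies
\begin{equation}\label{eq:grid}
\sum_j\eta_{ij}x_{ij}=\tau_i\quad(i\in[d]),\qquad
\sum_i\eta'_{ij}x_{ij}=\tau'_j\quad(j\in[d]).
\end{equation}
\end{lemma}

\begin{proof}
Replace each clause by the equation saying that its literals and two fresh
$0/1$ variables sum to $3$. Each equation has at most five variables, and each
variable is in at most three equations. Greedily color the variables with $13$
colors so that variables in a common equation have different colors. Split the
color classes into $O(\sqrt m)$ \emph{rows} of at most $\lceil\sqrt m\rceil$
variables each.

Two equations conflict if they use variables from a common row. Each equation
conflicts with at most $15\lceil\sqrt m\rceil$ others. We can therefore greedily
partition the equations into $O(\sqrt m)$ conflict-free \emph{columns}. For each
row $i$ and column $j$, there is at most one occurrence of a variable of row $i$
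in an equation of column $j$. Represent that occurrence by $x_{ij}$.

In each row, impose equations saying that occurrences of the same variable are
equal. In each column, impose the equations of that column. On $0/1$ inputs, the
two sides of any of these equations differ by at most $3$. The equations of a row
or column are therefore equivalent to their sum with multipliers $1,4,4^2,\dots$.
Finally, pad to a square array with zero coefficients and zero right-hand sides.
\end{proof}

\paragraph{The core graph.}
Place $14d$ nodes at positions $1,\dots,14d$, in groups of seven, in the order
\[
L_1,L_2,\dots,L_d,\ R_d,\dots,R_2,R_1.
\]
Number the nodes of each group $1,\dots,7$ from left to right. The point $o=7d$
is the \emph{center}. The points immediately after nodes $2$ and $4$ of a group
are its first and second \emph{test points}. We use two permutations of $[7]$,
written as lists of values:
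\begin{align*}
\sigma_0&=(1,4,3,6,7,2,5), & \sigma_0^{-1}&=(1,6,3,2,7,4,5),\\
\sigma_1&=(3,2,5,4,1,7,6), & \sigma_1^{-1}&=(5,2,1,4,3,7,6).
\end{align*}
For $a\in\{0,1\}$, let the matching $M^a_{ij}$ join node $s$ of $L_i$ to node
$\sigma_a(s)$ of $R_j$, for all $s$. We call $M^0_{ij}\cup M^1_{ij}$ the
\emph{block} $(i,j)$. It is a single cycle of length $14$, because
$\sigma_1^{-1}\sigma_0$ maps $1\to5\to6\to2\to4\to7\to3\to1$. The core graph is
the union of the $d^2$ blocks, and all its edges cover the center. For
$x\in\{0,1\}^{d\times d}$ put $K_x=\bigcup_{i,j}M^{x_{ij}}_{ij}$. This set has
$N=7d^2$ edges.

For an edge $e$ in block $(i,j)$, let $h(e)=2^i+2^j$. Also choose integers $g(e)$
on the block so that, at each node, $g$ of its $M^1_{ij}$-edge minus $g$ of its
$M^0_{ij}$-edge is given by
\begin{equation}\label{eq:g}
(0,\eta_{ij},-\eta_{ij},-\eta_{ij},\eta_{ij},0,0)\ \text{on }L_i,\qquad
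(0,-\eta'_{ij},\eta'_{ij},\eta'_{ij},-\eta'_{ij},0,0)\ \text{on }R_j.
\end{equation}
Both lists sum to zero, so such values are obtained by walking around the cycle.

We first use vectors as weights and compare them lexicographically. Define
\[
\omega(e)=\bigl(1,\ h(e),\ -\ell(e),\ -h(e)\ell(e),\ g(e)\bigr),\qquad
\Lambda_K(t)=\sum_{e\in K\text{ covering }t}\omega(e).
\]
We number the coordinates $0,\dots,4$. The sets $K_x$ have three properties.

\begin{enumerate}
\item[(P1)] \emph{At every point, coordinates $0$ and $1$ of $\Lambda_{K_x}$ do
not depend on $x$.} Both matchings of a block use each of its nodes once, and $h$
is constant on the block.

\item[(P2)] \emph{At the center and at the test points, coordinates $2$ and $3$
do not depend on $x$.} The two matchings of a block have the same total length.
The first two and the first four entries of $\sigma_a$ sum to $5$ and $14$, for
both values of $a$. For $\sigma_a^{-1}$ these sums are $7$ and $12$. Hence the
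edges that cover a given test point also have the same total length in both
matchings.

\item[(P3)] \emph{Coordinate $4$ of $\Lambda_{K_x}-\Lambda_{K_0}$ is zero at the
center. It equals $\sum_j\eta_{ij}x_{ij}$ at the first test point of $L_i$ and
$\sum_i\eta'_{ij}x_{ij}$ at the first test point of $R_j$. At the second test
points it equals the negatives of these sums.} This follows by taking partial
sums in \eqref{eq:g}.
\end{enumerate}

We define a capacity vector $C(t)$ for $1\le t<14d$. At the center,
$C(o)=\Lambda_{K_0}(o)$. At the first and second test points of $L_i$, take
$\Lambda_{K_0}(t)$ and add $\tau_i$ and $-\tau_i$, respectively, to coordinate
$4$. Do the same for $R_j$ with $\tau'_j$. At every other point, take coordinates
$0$ and $1$ from $\Lambda_{K_0}(t)$ and let the other three be $(1,0,0)$.

\begin{lemma}\label{lem:core}
System \eqref{eq:grid} has a $0/1$ solution if and only if some set $K$ of $N$
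core edges satisfies $\Lambda_K(t)\le_{\mathrm{lex}}C(t)$ for all $1\le t<14d$.
\end{lemma}

\begin{proof}
Let $x$ solve \eqref{eq:grid}. By (P1)--(P3), $\Lambda_{K_x}=C$ at the center and
at the test points. Elsewhere, coordinates $0$ and $1$ agree, and coordinate $2$
of $\Lambda_{K_x}$ is less than $1$. Thus $K_x$ satisfies all inequalities.

Conversely, let $K$ be such a set. Write
$\Lambda_K-\Lambda_{K_0}=(D_0,\dots,D_4)$. Then $D_0(t)\le0$ for all $t$, and
$D_0(o)=0$. We examine the next three coordinates at the center in turn.

First, $D_1(o)\le0$. An edge of block $(i,j)$ covers the point $7s$ exactly when
$s\ge i$, and the point $14d-7s$ exactly when $s\ge j$, for $1\le s<d$. Since
$2^i=2^d-\sum_{s=i}^{d-1}2^s$ and $|K|=|K_0|$, we have
\[
D_1(o)=-\sum_{s=1}^{d-1}2^s\bigl(D_0(7s)+D_0(14d-7s)\bigr)\ge0.
\]
Hence $D_1(o)=0$.

It follows that $D_2(o)\le0$. The length of an edge is the number of points it
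covers, so $D_2(o)=-\sum_tD_0(t)$. Therefore $D_0$ vanishes everywhere, and
$D_2(o)=0$.

It now follows that $D_1(t)\le0$ for all $t$, and that $D_3(o)\le0$. Since
$D_3(o)=-\sum_tD_1(t)$, the function $D_1$ also vanishes everywhere.

Taking differences at consecutive points, we see that each node has the same
degree and the same incident sum of $h$ in $K$ as in $K_0$. Consider a node of
$L_i$, and let $n_j\in\{0,1,2\}$ count its edges of $K$ in block $(i,j)$. Then
$\sum_j(n_j-1)2^j=0$. A nonempty signed sum of distinct powers of two is nonzero,
so every $n_j$ equals $1$. The same holds for nodes of $R_j$. Thus $K$ meets each
block in a perfect matching. A block is a single cycle, so $K=K_x$ for some $x$.

By (P1) and (P2), the first four coordinates of $\Lambda_K$ and $C$ agree at
every test point. By (P3), the two inequalities in coordinate $4$ at the test
points of a group give its equation in \eqref{eq:grid}.
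\end{proof}

Next we replace the vectors by numbers, and the capacities by one threshold.

\begin{lemma}\label{lem:gap}
From \eqref{eq:grid} one can compute, in polynomial time, a number $T$ and an
instance of Problem~\ref{prob:fixed} with $A=V$ and $16d$ nodes with the following
property. If the system has a $0/1$ solution, some feasible kept set weighs at
least $T-0.01$. Otherwise every feasible kept set weighs at most $T-0.47$.
\end{lemma}

\begin{proof}
Let the integer $Q$ bound the absolute values of all coordinates of the vectors
$C(t)$. Let it also bound, in each coordinate, the sum of the absolute values of
the $\omega(e)$. Put $\theta=1/(100Q)$ and
$\langle a\rangle=\frac12\sum_{r=0}^4a_r\theta^r$. For integer vectors with
entries in $[-Q,Q]$,
\[
\langle a\rangle\le\langle a'\rangle\iff a\le_{\mathrm{lex}}a',
\qquad\text{and}\qquad
|\langle a\rangle-a_0/2|\le0.01 .
\]
Give each core edge the weight $\langle\omega(e)\rangle$. Set
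$b_t=\langle C(t)\rangle$ and $b_0=b_{14d}=0$, and let the threshold be $b=b_o$.
Every node has degree $d$ in $K_0$. Hence $b_t$ increases up to the center and
decreases afterwards, in steps whose sizes are within $0.02$ of $d/2$.

Add $d$ padding nodes before the core and $d$ after it, keeping the old names for
the core positions. Join the core node at position $u$ to all $d$ padding nodes
on its side, by edges of weight $|b_u-b_{u-1}|/d\in[0.48,0.52]$. These padding
edges have load exactly $b-b_t$ at each point $1\le t<14d$. At the remaining
points their load is at most $b$, and no core edge is present. Let $T$ be the
total padding weight plus $N/2$.

If the system has a solution, keep the padding and the set from
Lemma~\ref{lem:core}. This is feasible and weighs at least $T-0.01$.

Suppose that the system has no solution. The kept core edges all cover the
center, so they weigh at most $b\le N/2+0.01$, and there are at most $N$ of them.
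If a padding edge is deleted, the kept weight is at most $T+0.01-0.48$. If no
padding edge is deleted, Lemma~\ref{lem:core} shows that at most $N-1$ core edges
are kept. The kept weight is then at most $T-0.49$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given a formula with $m$ clauses, apply Lemmas~\ref{lem:grid} and~\ref{lem:gap}.
Place $R$ disjoint copies of the resulting instance one after another, so that
$k=16dR$. No edge of one copy covers a point of another. A solution with additive
error at most $0.4R$ keeps weight at least $R(T-0.41)$ if the formula is
satisfiable, and at most $R(T-0.47)$ otherwise. It therefore decides the formula.

Fix $\delta>0$ and take $R=\lceil2^{\delta m}\rceil$. Then
\[
\frac{k}{\sqrt{\log_2k}}\le\frac{16dR}{\sqrt{\delta m}}=O(R/\sqrt\delta).
\]
An additive error of $o(k/\sqrt{\log k})$ is thus below $0.4R$ for all large $m$.
A polynomial-time algorithm with this error decides the formula in time
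$2^{O(\delta m)}$, where the implied constant does not depend on $\delta$. For
small $\delta$ this contradicts ETH.

For the second statement, take $R=1$ and $L=40d$. Then $k/L=0.4$, and the running
time is $2^{o(m)}$.
\end{proof}

\section{Network Design for the Maximum Restricted Cut}\label{sec:max}

In this section we prove lower bounds for Problem~\ref{prob:max}. A reduction
cannot evaluate the returned design accurately. Instead, it reads information
from where the design spends the budget. The following lemma shows that very
little information is enough.

\begin{lemma}\label{lem:select}
Fix $J\ge2$. Suppose that a polynomial-time procedure, given $J$ Boolean
formulas, always selects one that is not the only satisfiable formula among them.
Then $\mathrm{P}=\mathrm{NP}$.
\end{lemma}

\begin{proof}
To decide $\psi$, maintain a list of fewer than $J$ restrictions of $\psi$ that
contains a satisfiable formula if and only if $\psi$ is satisfiable. Replace each
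member by its two restrictions on the next variable. While the list has at least
$J$ members, run the procedure on $J$ of them and discard the selected one. This
preserves the invariant. When all variables are fixed, evaluate the list.
\end{proof}

We next recall the long code graph $H_\rho(\Phi)$ of a unique game $\Phi$. Fix a
rational $\rho\in(-1,0)$ and put $\kappa=(1-\rho)/2$. The nodes are the pairs
$(v,x)$, where $v$ is a right variable and $x\in\{\pm1\}^\Sigma$. To sample an
edge, draw a left variable $u$ from its marginal, and then two independent
constraints $(u,v,\pi)$ and $(u,v',\pi')$ at $u$. Draw $x$ uniformly, and obtain
$x'$ by negating each coordinate independently with probability $\kappa$. The
edge joins $(v,x\circ\pi^{-1})$ to $(v',x'\circ\pi'^{-1})$. The weight of a pair
of nodes is its probability, so the total weight is $1$.

Below, $|\Sigma|\ge1/\xi$, and $o(1)$ denotes a term that tends to zero with
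$\xi$, uniformly in the game, when the other parameters are fixed. Given all
choices except $x'$, the second end equals any prescribed node with probability
at most $\kappa^{|\Sigma|}=o(1)$. We condition on the edge not being a loop. This
changes the weight of every cut by $o(1)$.

\begin{lemma}[\citealp{KKMO07,MOO10}]\label{lem:sound}
If $\Phi$ has value at most $\xi$, then
$\mc(H_\rho(\Phi))\le\arccos(\rho)/\pi+o(1)$.
\end{lemma}

A labeling $\lambda$ defines a \emph{dictator cut}, which places $(v,x)$ on side
$x_{\lambda(v)}$. We need a family of dictator cuts against which no reduction of
the weights is especially effective.

\begin{lemma}\label{lem:robust}
Suppose that $q\ge1/\xi$ labelings differ pairwise at every variable, and that a
random constraint is satisfied by all of them with probability at least $1-\xi$.
Let $y$ be obtained by reducing the weights of $H_\rho(\Phi)$ in any way. Then the
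average $y$-weight of the $q$ dictator cuts is at least $\kappa|y|-o(1)$.
\end{lemma}

\begin{proof}
Let $X_e$ be the fraction of these cuts that cut $e$. With probability at least
$1-2\xi$, both sampled constraints are satisfied by all the labelings. Given two
such constraints, $X_e$ is the mean of $q$ independent Bernoulli variables with
mean $\kappa$. Hence
\[
\sum_ew_e|X_e-\kappa|\le2\xi+q^{-1/2}+o(1)=o(1).
\]
Since $0\le y_e\le w_e$, we obtain $\sum_ey_eX_e\ge\kappa|y|-o(1)$.
\end{proof}

Every linear game of value at least $1-\xi$ meets this hypothesis. Take the
shifts $\lambda+a$, $a\in\Z_q$, of an optimal labeling.

\subsection{Optimality of the Semidefinite Design}

\begin{theorem}\label{thm:gw}
Assume UGC and $\mathrm{P}\ne\mathrm{NP}$. Fix a rational $\beta\in(0,1)$ and
$\varepsilon>0$. No polynomial-time algorithm for Problem~\ref{prob:max} has
ratio
\[
1+\beta\Bigl(\frac1\alpha-1\Bigr)-\varepsilon
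\]
on the instances with $A=V$ and $B=\beta\,w(E)$. In particular, for unrestricted
budgets, no constant ratio below $1/\alpha$ is achievable in polynomial time.
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists. We build the procedure of
Lemma~\ref{lem:select}. Write $1-\beta=r/J$ with integers $1\le r<J$. Let
$\zeta>0$ be a small rational constant. Choose a rational $\rho\in(-1,0)$ with
$\arccos(\rho)/\pi<\alpha\kappa+\zeta$. Then choose $\xi$ so small that the bound
in Lemma~\ref{lem:sound} is at most $\alpha\kappa+\zeta$, and the error in
Lemma~\ref{lem:robust} is at most $\zeta$.

Let the given formulas be $\psi_j$, $j\in\Z_J$. For $i\in\Z_J$, put
\[
T_i=\{i,\dots,i+r-1\},\qquad \chi_i=\bigvee_{j\notin T_i}\psi_j .
\]
Let $H_i$ be the long code graph of the game that Lemma~\ref{lem:ugc} assigns to
$\chi_i$. Run the algorithm on the disjoint union of the $H_i$, with budget
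$J-r=\beta J$. Let $y_i$ be the remaining weights on $H_i$, and let $\mc(y_i)$ be
their maximum cut. By reducing weights further, we may assume that
$\sum_i|y_i|=r$.

The semidefinite relaxation of \citet{GW95} gives, in polynomial time, numbers
$s_i$ with
\[
\mc(y_i)\le s_i\le\mc(y_i)/\alpha+\zeta .
\]
If $s_i<\kappa|y_i|-\zeta$ for some $i$, then $\chi_i$ is unsatisfiable by
Lemma~\ref{lem:robust}. In that case we select any $\psi_j$ with $j\notin T_i$,
since it is unsatisfiable. Otherwise,
\begin{equation}\label{eq:floor}
\mc(y_i)\ge\alpha\kappa|y_i|-2\zeta\qquad\text{for all }i .
\end{equation}
We then select an index $j$ that minimizes $Y_j=\sum_{i:\,j\in T_i}|y_i|$. The
numbers $Y_j$ sum to $r^2$, so the selected one satisfies $Y_j\le(1-\beta)r$.

Suppose that $\psi_j$ is the only satisfiable formula. Then $\chi_i$ is
unsatisfiable for exactly the $r$ indices $i$ with $j\in T_i$. Keeping these
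graphs and deleting the others is feasible, so $\OPT\le r(\alpha\kappa+\zeta)$.
Apply \eqref{eq:floor} to these $r$ graphs and Lemma~\ref{lem:robust} to the
others. The returned design has maximum cut at least
\[
\alpha\kappa Y_j+\kappa(r-Y_j)-2J\zeta
\ \ge\ r\kappa\bigl((1-\beta)\alpha+\beta\bigr)-2J\zeta .
\]
Since $\kappa>1/2$, the ratio of this bound to $r(\alpha\kappa+\zeta)$ tends to
$1-\beta+\beta/\alpha$ as $\zeta\to0$. For small $\zeta$, this contradicts the
guarantee of the algorithm. The selection is therefore always valid, and
Lemma~\ref{lem:select} gives $\mathrm{P}=\mathrm{NP}$. The last claim follows by
letting $\beta$ tend to $1$.
\end{proof}

\subsection{Small Budgets and Proportional Reduction}

Let $W$ be the weight of the edges with an end in $A$. We may assume that
$0<B\le W$. \emph{Proportional reduction} multiplies the weights of all these
edges by $1-B/W$. The next theorem shows that this untargeted rule is
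asymptotically optimal in the worst case when the budget is small.

\begin{theorem}\label{thm:half}
\leavevmode
\begin{enumerate}
\item[(a)] Proportional reduction achieves at least half of the optimal decrease.
If $B=\beta W$ with $\beta<1/2$, its ratio is at most
$(1-\beta)/(1-2\beta)=1+\beta+O(\beta^2)$.
\item[(b)] Assume UGC and $\mathrm{P}\ne\mathrm{NP}$. For every $\varepsilon>0$
there is $\beta_0>0$ such that the following holds for each fixed rational
$\beta\in(0,\beta_0]$. On the instances with $A=V$ and $B=\beta W$, no
polynomial-time algorithm always achieves a fraction $1/2+\varepsilon$ of the
optimal decrease, and none has ratio $1+(1-\varepsilon)\beta$.
\end{enumerate}
\end{theorem}

The proof uses the following theorem. We write $\hat f(S)$ for the Fourier
coefficients of a function $f$ on the uniform cube.

\begin{lemma}[\citealp{FKN02}]\label{lem:fkn}
There is an absolute constant $C_0$ with the following property. For every
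$f:\{\pm1\}^\Sigma\to\{\pm1\}$ there are a label $a$ and a sign $s$ such that
\[
\E_x\bigl(f(x)-sx_a\bigr)^2\le C_0\Bigl(1-\sum_{a'\in\Sigma}\hat f(\{a'\})^2\Bigr).
\]
\end{lemma}

\paragraph{The construction.}
Fix a rational $\delta\in(0,1/2]$, and put $\rho=-\delta$, so that
$\kappa=(1+\delta)/2$. Let $\Phi_0$ and $\Phi_1$ be linear games over $\Z_q$. We
combine them into one game $\Phi$. Its label set is the disjoint union of two
copies $\Sigma_0,\Sigma_1$ of $\Z_q$. To sample a constraint, draw
$(u_0,v_0,\pi_0)$ from $\Phi_0$ and $(u_1,v_1,\pi_1)$ from $\Phi_1$,
independently. The left variable is $(u_0,u_1)$, the right variable is
$(v_0,v_1)$, and the permutation acts as $\pi_j$ on $\Sigma_j$. Let
$H=H_\rho(\Phi)$.

For $j\in\{0,1\}$, add an edge set $F_j$ of total weight $B$, distributed as
follows. Draw a right variable $v$ from its marginal and draw $x$ uniformly. Join
$(v,x)$ to the node obtained by negating all coordinates of $x$ in $\Sigma_j$. As
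with loops, we condition $H$ to avoid these pairs, which changes its cuts by
$o(1)$. Let $G=H\cup F_0\cup F_1$.

\begin{lemma}\label{lem:gate}
Let $C_1=9(C_0+1)$ and $B\le\delta/(4C_1)$. If $\Phi_1$ has value at most $\xi$,
then $\mc(H\cup F_1)\le\kappa+o(1)$.
\end{lemma}

\begin{proof}
Describe a cut $f$ by functions $f_v:\{\pm1\}^\Sigma\to\{\pm1\}$. Write $H(f)$
and $F_1(f)$ for its weight in $H$ and in $F_1$. For a constraint $(u,v,\pi)$,
let $\mathbf f_{v,\pi}\in\mathbb R^\Sigma$ be the vector of degree-one
coefficients of $x\mapsto f_v(x\circ\pi^{-1})$. Let $g_u$ be the average of these
functions over the constraints at $u$. Its degree-one vector is
$\mathbf m_u=\E[\mathbf f_{v,\pi}\mid u]$. Define $\gamma$ by
$\E\|\mathbf m_u\|^2=1-\gamma$. Since $\sum_S\hat g_u(S)^2\le1$,
\begin{align}
H(f)&=\frac12-\frac12\,\E_u\sum_S(-\delta)^{|S|}\hat g_u(S)^2+o(1)\nonumber\\
&\le\frac12+\frac{\delta(1-\gamma)+\delta^3\gamma}2+o(1)
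\ \le\ \kappa-\frac{\delta\gamma}4+o(1).\label{eq:H}
\end{align}

We have $1-\gamma\le\E\|\mathbf f_{v,\pi}\|^2\le1$, and hence
$\E\|\mathbf f_{v,\pi}-\mathbf m_u\|^2\le\gamma$. Lemma~\ref{lem:fkn} gives
labels $\lambda(v)$ and signs $s_v$ with
\begin{equation}\label{eq:close}
\E_v\E_x\bigl(f_v(x)-s_vx_{\lambda(v)}\bigr)^2\le C_0\gamma .
\end{equation}
Let $\mathbf e_{v,\pi}$ be $s_v$ times the unit vector at $\pi^{-1}(\lambda(v))$.
By Parseval's identity,
$\E\|\mathbf e_{v,\pi}-\mathbf f_{v,\pi}\|^2\le C_0\gamma$. Therefore
$\E\|\mathbf e_{v,\pi}-\mathbf m_u\|^2\le2(C_0+1)\gamma$.

Label each left variable $u$ by a coordinate of $\mathbf m_u$ of largest absolute
value. A constraint is then satisfied whenever
$\|\mathbf e_{v,\pi}-\mathbf m_u\|<1/2$. By Markov's inequality, a constraint is
violated with probability at most $8(C_0+1)\gamma$.

The probability that a constraint is satisfied with labels in $\Sigma_1$ is at
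most $\xi$. Indeed, once the constraint of $\Phi_0$ is fixed, these labels form a
partial labeling of $\Phi_1$. It follows that
\[
\Pr[\lambda(v)\in\Sigma_1]\le8(C_0+1)\gamma+\xi .
\]
If $\lambda(v)\in\Sigma_0$, then $s_vx_{\lambda(v)}$ takes the same value at both
ends of each edge of $F_1$ at $v$. Such an edge is cut only if $f_v$ differs from
$s_vx_{\lambda(v)}$ at one of its ends. By \eqref{eq:close}, these edges make up
at most a fraction $C_0\gamma/2$ of $F_1$. Hence
\[
F_1(f)\le B(C_1\gamma+\xi)\le\delta\gamma/4+o(1).
\]
Adding \eqref{eq:H} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
(a) A uniformly random subset of $A$ cuts each edge with an end in $A$ with
probability $1/2$. Thus $\phi=\phi_G(A)\ge W/2$. Proportional reduction has
decrease $\phi B/W\ge B/2$, and no design has decrease above $B$. For
$\beta<1/2$, its ratio is therefore at most
$(1-\beta)\phi/(\phi-\beta W)\le(1-\beta)/(1-2\beta)$.

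(b) Choose a rational $0<\delta<\min\{\varepsilon/2,1/2\}$. Put
$B=\beta/(1-2\beta)$, and choose $\beta_0<1/2$ so that $B\le\delta/(4C_1)$
whenever $\beta\le\beta_0$. Given formulas $\psi_0$ and $\psi_1$, build $G$ from
the games of Lemma~\ref{lem:ugc}. Its total weight is $W=1+2B$, so $B=\beta W$.

Run the supposed algorithm on $G$. Let $\Delta_H,\Delta_0,\Delta_1$ be the amounts
it spends on $H,F_0,F_1$. Select a formula $\psi_j$ with
$\Delta_j\le\Delta_{1-j}$. By symmetry, assume that $j=0$.

Suppose that $\psi_0$ is satisfiable and $\psi_1$ is not. By
Lemma~\ref{lem:gate}, deleting $F_0$ shows that
\[
\OPT\le\kappa+o(1),\qquad\text{and hence}\qquad \mc(G)\le\kappa+B+o(1).
\]
The $q$ shifts of an optimal labeling of $\Phi_0$ give labelings of $\Phi$ with
values in $\Sigma_0$. They satisfy the hypothesis of Lemma~\ref{lem:robust}, and
their dictator cuts contain all of $F_0$. Thus $\mc(G)\ge\kappa+B-o(1)$, and the
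returned graph $G'$ satisfies
\[
\mc(G')\ge\kappa(1-\Delta_H)+B-\Delta_0-o(1)\ge\kappa+(1-\kappa)B-o(1).
\]
The last step uses $\Delta_0\le(B-\Delta_H)/2\le\kappa(B-\Delta_H)$.

The decrease achieved is therefore at most $\kappa B+o(1)$, while the optimal
decrease is at least $B-o(1)$. The ratio achieved is at least
\[
1+\frac{1-\kappa}{\kappa}B-o(1)\ \ge\ 1+(1-2\delta)\beta-o(1).
\]
We have $\kappa<1/2+\varepsilon$ and $2\delta<\varepsilon$. For a small enough
constant $\xi$, these bounds contradict either of the two guarantees. The
selected formula is thus never the only satisfiable one, and
Lemma~\ref{lem:select} with $J=2$ gives $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have examined two network design guarantees for SIS epidemics. For a fixed
curing order, the additive error $k$ can be divided by $\Theta(\sqrt{\log k})$ in
polynomial time, and under ETH by no more. For an adversarial order, under UGC
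and $\mathrm{P}\ne\mathrm{NP}$, the ratio $1/\alpha$ cannot be improved for
unrestricted budgets, and proportional reduction has the best constant guarantee
on the decrease.

Two questions remain open. The first is the exact ratio for
Problem~\ref{prob:max} at a fixed budget fraction $\beta$, where our bounds meet
only as $\beta\to1$ and, to first order, as $\beta\to0$. The second is the best
additive error for Problem~\ref{prob:fixed} when the weights come from a fixed
finite set, since our lower bound uses many distinct weights.

\end{document}
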